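# The Price of Design Invariance in Master Protocol Trials with Re-enrollment

Claude

*Autonomous unpublished manuscript*

## Abstract

Master protocol trials allow re-enrollment in order to gain information, and they need estimands that stay fixed when randomization ratios change. We determine exactly how far both aims can be met. The per-episode added effect, recently proposed for this purpose, does depend on the ratios. We therefore consider all estimands, linear or not and smooth or not, that do not involve the design and that return the treatment effect when it is constant. For an arbitrary family of designs, we characterize the local asymptotic minimax risks that such an estimand can attain simultaneously near a constant effect. The frontier is given by a harmonic mean of the designs. An explicit weighted effect attains it and is, to first order, the only estimand that does. It follows that no invariant estimand can draw more than a bounded amount of information per participant from each of two designs with different ratios, however many episodes there are. Assuming no carryover does not help, because selective re-enrollment can reproduce every small carryover effect. We provide robust estimators with cluster-robust standard errors. For the two-episode design of the SIMPLIFY trial, invariance adds less than 5% to the best possible variance.

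**Keywords:** Carryover; Causal inference; Efficiency bound; Estimands; Platform trials.

## 1 Introduction

A master protocol evaluates several therapies within one trial structure (Woodcock and LaVange, 2017). Its randomization ratios change for operational reasons, as arms open and close or as one substudy falls behind another. Qian et al. (2025) argued that the estimand should not move with these ratios. For trials with one episode per participant, they achieved this with the entire concurrently eligible (ECE) population.

Many master protocols also let participants return for further episodes. Building on work on re-randomization trials (Kahan et al., 2015, 2022), Wan et al. (2026) defined a per-episode added effect over episode-specific ECE populations. They showed that it can be estimated with no assumption on who re-enrolls, and they described it as invariant to the randomization ratios. Section 2.1 shows that it is not invariant, because earlier assignments determine which histories are present at later episodes.

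Excursion effects in micro-randomized trials (Boruvka et al., 2018) have the same dependence, and Guo et al. (2021) showed that they can change sign with the design. Such examples concern particular estimands. They leave open whether a better choice would be invariant and still make full use of the repeated episodes.

Existing theory does not settle this. Bofill Roig et al. (2026) and Gervasoni et al. (2026) compare specific ways of pooling over time. Efficiency theory for longitudinal experiments treats a given target (Robins, 1994; Zhang and van der Laan, 2026). Exponential variance is known for particular design-free targets, such as the value of a fixed policy (Liu et al., 2018; Kallus and Uehara, 2020) and fixed-exposure effects under interference (Karwa et al., 2026). The closest work chooses the estimand to minimize a variance (Crump et al., 2006; Li and Li, 2019; Kallus, 2021). It optimizes over weighted averages, for one treatment decision and one assignment mechanism. Our weights are a sequential, multi-design analogue of those overlap weights. The main task here is to show that no other functional does better.

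We obtain three results. First, we find the exact set of risks attainable by an invariant estimand over any family of designs, and we prove that the optimal estimand is unique to first order. Second, we show that invariance caps the information available from re-enrollment, and we compute the cap exactly for two-arm trials. Third, we show that both conclusions persist without carryover, provided re-enrollment may depend on earlier treatment.

Section 2 gives the framework and Section 3 the main results. Section 4 treats two-arm trials, Section 5 returns to SIMPLIFY, and Section 6 discusses scope. All proofs are in the Supplementary Materials.

## 2 Motivating Trial, Setup, and Estimand

### 2.1 The SIMPLIFY trial

SIMPLIFY studied the withdrawal of hypertonic saline (HS) or dornase alfa (DA) in cystic fibrosis (Mayer-Hamblett et al., 2023). Users of both therapies entered the HS substudy with probability $p$ and the DA substudy otherwise, and could later join the other substudy. During the trial, $p$ was raised from $1/2$ to $3/4$.

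Consider the HS comparison in the simulation model of Wan et al. (2026). The episode-1 effect is $-4.305$ and has weight $0.76$. The episode-2 effect is $-2.45$ and has weight $0.73\times0.58\times(1-p)$. At their average value $p=13/24$, the weighted mean is their reported $-3.928$. In the same population it is $-3.76$ at $p=1/4$ and $-4.08$ at $p=3/4$. The gap is more than twice the standard deviation of their most precise estimator at $n=600$. Their inference remains valid for each design, but its target changes with the design.

### 2.2 Setup

There are $J$ arms and at most $T$ episodes, and we compare arms $j$ and $k$. For each assignment sequence $\bar a_t=(a_1,\dots,a_t)$, a participant has potential covariates $W_t^{(\bar a_{t-1})}\in\mathbb R^d\cup\{\dagger\}$. The absorbing value $\dagger$ means that the participant does not attend, and $W_1\ne\dagger$. A participant who attends has a potential outcome $Y_t^{(\bar a_t)}$. Except in Theorem 3, outcomes are bounded and scaled to $[0,1]$. The law $P$ of all potential variables describes the population, including how treatment and unmeasured factors affect re-enrollment.

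Participant $i$ attends $T_i$ episodes, with histories $H_{i,t}=(\bar W_{i,t},\bar A_{i,t-1},\bar Y_{i,t-1})$. Let $\mathcal H_t$ be the set of episode-$t$ histories. A *design* $\pi$ specifies assignment probabilities $\pi_a(h)$, which may be zero.

**Assumption 1 (Sequential randomization).** Participants are independent and identically distributed. Given the history and all potential variables, $A_{i,t}=a$ with known probability $\pi_a(H_{i,t})$. The observed variables are the potential variables of the assigned sequence.

For $h\in\mathcal H_t$ with earlier histories $h_l$ and assignments $a_l$, put
$$\Pi(h)=\prod_{l<t}\pi_{a_l}(h_l),\qquad \Pi(h,a)=\Pi(h)\pi_a(h).$$
Define a finite measure on histories, which does not involve the design, by
$$q_P(B)=\sum_{t=1}^T\sum_{\bar a_{t-1}}P\{W_t^{(\bar a_{t-1})}\neq\dagger,\ H_t^{(\bar a_{t-1})}\in B\}.$$
The g-formula (Robins, 1986) then reads
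$$\mathbb E_{P,\pi}\sum_{t\le T_i}f(H_{i,t})=\int f\,\Pi\,dq_P.\tag{1}$$

Let $Q_P^{\bar a}$ be the law of the potential trajectory along $\bar a\in\{1,\dots,J\}^T$, stopped at $\dagger$. Laws with the same family $Q_P=(Q_P^{\bar a})$ are *observationally equivalent*: they give the same data under every design. The family is determined by its transition kernels, namely the law of $W_1$, of $Y_t$ given $(h,a)$, and of $W_{t+1}$ given $(h,a,y)$. Every choice of kernels arises from some $P$. Write $\mu_a(h)$ and $\sigma_a^2(h)$ for the mean and variance of $Y_t$ given $(h,a)$. The added effect at history $h$ is $\tau_P(h)=\mu_j(h)-\mu_k(h)$.

### 2.3 Estimand

**Definition 1 (Invariant estimand).** An invariant estimand on a model $\mathcal M$ is any map $\psi:\mathcal M\to\mathbb R$ such that $\psi(P)=c$ whenever $\tau_P=c$, $q_P$-almost everywhere.

Invariance is expressed by the fact that $\psi$ has no design argument. We do not assume linearity or continuity, so medians of effects and averages with negative or law-dependent weights are allowed.

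For a prespecified function $w\ge0$, the *weighted added effect*
$$\psi_w(P)=\frac{\int w\,\tau_P\,dq_P}{\int w\,dq_P}$$
is an invariant estimand. If the denominator is zero or infinite, we set it equal to the mean episode-1 effect. The estimand of Wan et al. (2026) takes $w=\Pi\cdot I(\pi_j\pi_k>0)$, which changes with $\pi$.

## 3 Estimation and Inference

### 3.1 Estimation

Suppose $w$ vanishes wherever $\Pi(h,j)\Pi(h,k)=0$. Given working models $m_j,m_k$ with values in $[0,1]$, form the augmented inverse probability weighted terms (Robins et al., 1994)
$$\Gamma^a_{i,t}=m_a(H_{i,t})+\frac{I(A_{i,t}=a)\{Y_{i,t}-m_a(H_{i,t})\}}{\pi_a(H_{i,t})}.$$
Dropping terms with $w=0$, set
$$D_i=\sum_{t\le T_i}\frac{w(H_{i,t})}{\Pi(H_{i,t})},\qquad N_i=\sum_{t\le T_i}\frac{w(H_{i,t})}{\Pi(H_{i,t})}(\Gamma^j_{i,t}-\Gamma^k_{i,t}),\qquad \hat\psi_w=\frac{\sum_iN_i}{\sum_iD_i}.$$
The ratio is truncated to $[-1,1]$, with $0/0=0$.

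### 3.2 Asymptotic theory

We measure precision near a law $P_0$ with a constant effect, which is the usual setting for power calculations. Let
$$\mathcal N(\epsilon)=\{P:(1-\epsilon)Q_{P_0}^{\bar a}\le Q_P^{\bar a}\le(1+\epsilon)Q_{P_0}^{\bar a}\ \text{ for all }\bar a\}.$$
From now on, $q$, $\mu_a$ and $\sigma_a$ refer to $P_0$.

**Assumption 2 (Reference law and model).** (i) The law $P_0\in\mathcal M$ has $\tau_{P_0}\equiv\tau_0$ and $\sigma_j,\sigma_k\ge s>0$. (ii) For some $\epsilon>0$, every law in $\mathcal N(\epsilon)$ is observationally equivalent to a member of $\mathcal M$.

Part (ii) is automatic for the unrestricted model. Section 3.4 verifies it for the model without carryover.

The *local risk* of $\psi$ under $\pi$ is
$$r(\psi,\pi)=\sup_{c>0}\ \limsup_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal M\cap\mathcal N(c/\sqrt n)}n\,\mathbb E_{P,\pi}\{\hat\psi-\psi(P)\}^2.$$
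The infimum is over all estimators based on $n$ participants. They may depend on $\pi$ and $P_0$.

With the conventions $1/0=\infty$ and $0\cdot\infty=0$, define
$$v_\pi(h)=\frac{\sigma_j^2(h)}{\Pi(h,j)}+\frac{\sigma_k^2(h)}{\Pi(h,k)}\ \ge\ \frac{4s^2}{\Pi(h)},\qquad V_\pi(w)=\frac{\int w^2v_\pi\,dq}{(\int w\,dq)^2}.\tag{2}$$
For a finitely supported probability distribution $\lambda$ on designs, define the *harmonic weight* and *harmonic information*
$$w_\lambda(h)=\Big\{\sum_\pi\lambda_\pi v_\pi(h)\Big\}^{-1},\qquad \mathcal I(\lambda)=\int w_\lambda\,dq.$$

A *direction* $g$ assigns a bounded function to each step $W_1,Y_1,\dots,W_T,Y_T$. Each function depends on that step and its past, and has conditional mean zero under $P_0$. For small $u$, let $P_{ug}\in\mathcal M$ be a law whose kernels are those of $P_0$ multiplied by $1+ug$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*a) Let $\Theta$ be any family of designs, and let $r_\pi\in[0,\infty)$ for $\pi\in\Theta$. The following are equivalent.*

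1. *Some invariant estimand has $r(\psi,\pi)\le r_\pi$ for all $\pi\in\Theta$.*
2. *For every finitely supported $\lambda$ on $\Theta$,*
$$\sum_\pi\lambda_\pi r_\pi\ \ge\ 1/\mathcal I(\lambda).\tag{3}$$
3. *Some weighted added effect has $r(\psi_w,\pi)\le V_\pi(w)\le r_\pi$ for all $\pi\in\Theta$.*

*b) Suppose $\mathcal I(\lambda)>0$. Then $\psi=\psi_{w_\lambda}$ satisfies $\sum_\pi\lambda_\pi r(\psi,\pi)=1/\mathcal I(\lambda)$. Every invariant estimand satisfying this equality obeys*
$$\psi(P_{ug})=\psi_{w_\lambda}(P_{ug})+o(u)\qquad(u\downarrow0)$$
*in every direction $g$.*

Thus weighted added effects form a complete class, and optimality itself forces an estimand to be differentiable.

For a single design, (3) has the familiar form of the information bound for a constant effect. By the Cauchy–Schwarz inequality, $V_\pi(w)$ attains that bound only when $w\propto1/v_\pi$. Invariance is therefore free of cost exactly when the functions $v_\pi$, $\pi\in\Theta$, are proportional almost everywhere. Otherwise, the worth of a history is governed by the design that reaches it least often.

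### 3.3 The limit on information from re-enrollment

Call designs $\pi,\pi'$ *$\beta$-separated*, for $0<\beta<1$, if $\sum_a\{\pi_a(h)\pi'_a(h)\}^{1/2}\le\beta$ at every history. Any two distinct fixed randomization ratios are separated.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\pi,\pi'$ be $\beta$-separated.*

*a) If an invariant estimand has finite local risks $r,r'$ under $\pi,\pi'$, then for every $T$,*
$$\sqrt{rr'}\ \ge\ 4s^2(1-\beta).$$
*Moreover, if $r\le s^2/\ell$ for an integer $\ell\ge1$, then $r'\ge s^2\ell(1-\beta)^2\beta^{-2\ell}$.*

*b) Let $\psi,\psi'$ be invariant estimands with $|\psi(P)-\psi'(P)|\le\kappa(\sup\tau_P-\inf\tau_P)$ on $\mathcal M$, where $\kappa<1$. Then*
$$r(\psi,\pi)+r(\psi',\pi')\ \ge\ 8s^2(1-\beta)(1-\kappa)^2.$$

For comparison, suppose everyone attends $T$ episodes and $\pi_j,\pi_k$ are bounded away from zero. By (2), the per-episode added effect then has asymptotic variance $O(1/T)$ under its own design.

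Part a) shows that no invariant estimand achieves this under both designs. Freezing the weights at one design keeps the gain there, but the cost under the other design is exponential. Part b) shows that even partial invariance is capped. Any two weighted added effects satisfy its condition with $\kappa=1$, so unbounded information requires essentially maximal dependence on the design.

### 3.4 Absence of carryover

A law has *no carryover* if there are variables $W_t$ and $Y_t^{(a)}$ such that $W_t^{(\bar a_{t-1})}=W_t$ and $Y_t^{(\bar a_{t-1},a)}=Y_t^{(a)}$ whenever episode $t$ is attended. Past assignments may then affect attendance and nothing else, as after a perfect washout.

**Theorem 2.** *Take any law without carryover. Obtain $P_0$ from it by withdrawing each participant after each episode, independently, with probability $\alpha\in(0,1)$. Put $\eta=\min(\alpha,1-\alpha)$ and $\epsilon=\{\eta/(2J)\}^{T-1}/3$. Then every law in $\mathcal N(\epsilon)$ is observationally equivalent to a law without carryover.*

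So an arbitrarily small amount of random attrition makes Assumption 2(ii) hold in the model without carryover. The frontier in that model is then the same as under arbitrary carryover. In particular, it involves only variances given the past. Later outcomes cannot be used to sharpen earlier comparisons as they are in a crossover analysis.

The neighborhood in Theorem 2 shrinks with $T$. The next result is uniform in $n$ and $T$, and it also covers finite-population targets.

**Theorem 3.** *Consider real outcomes, no covariates, and $\beta$-separated designs $\pi,\pi'$. For all $n$, $T$ and $\delta>0$, there are laws $P_+,P_-,P_*$ without carryover and with independent standard normal errors such that:*

1. *Under each law and design, a participant attends all $T$ episodes with probability at least $1/4$.*
2. *Under $P_\pm$, we have $Y_t^{(j)}-Y_t^{(k)}=\pm\delta$ for every participant and episode.*
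3. *The data from $(P_*,\pi)$ are within total variation distance $\delta\sqrt{n/(1-\beta)}$ of those from $(P_+,\pi)$. The data from $(P_*,\pi')$ are within the same distance of those from $(P_-,\pi')$.*

*Now take $\delta=\frac14\sqrt{(1-\beta)/n}$. Let $\xi$ be any function of the law and of the sample's potential variables that equals $\pm\delta$ under $P_\pm$. Whatever estimators are used, $\mathbb P(|\hat\xi-\xi|\ge\delta/2)\ge1/8$ for one of the three laws and one of the two designs.*

Suppose $(nT)^{-1/2}\ll\delta\ll\{(1-\beta)/n\}^{1/2}$. Any two analyses that reliably detect the sign of a constant effect $\pm\delta$ will, with high probability, reach opposite conclusions about the single population $P_*$. The sign reversal found by Guo et al. (2021) therefore affects every analysis that uses the full information in a long sequence of episodes.

### 3.5 Cluster-robust variance estimation

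Once $w$ is fixed, valid inference does not require a constant effect or any model for re-enrollment.

**Proposition 1.** *Let $P$ be arbitrary and let Assumption 1 hold. Suppose $\int w\,dq_P>0$ and $w(h)\le C\,\Pi(h,a)$ for $a=j,k$ and a constant $C$. For each half of the sample, use $[0,1]$-valued working models $\hat m_a$ fitted on the other half. Assume $\int(\hat m_a-m_a)^2\Pi\,dq_P\to0$ in probability for some limits $m_a$, which may be misspecified. Then*
$$\sqrt n\{\hat\psi_w-\psi_w(P)\}\xrightarrow{d}N(0,\operatorname{Var}\phi_i),\qquad \phi_i=\frac{N_i-\psi_w(P)D_i}{\mathbb E D_i}.$$
*The sample variance of the $n$ plug-in values $\hat\phi_i$ is consistent for $\operatorname{Var}\phi_i$. At $P_0$, with $m_a=\mu_a$, this variance is $V_\pi(w)$.*

Harmonic weights satisfy the condition with $C=1/(\lambda_\pi s^2)$ for every $\pi$ in the support of $\lambda$, whatever $T$ is. With a constant working variance, they can be computed from the protocol alone.

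## 4 Numerical Study

For two arms, the minimax problem can be solved in closed form.

**Proposition 2.** *Under Assumptions 1 and 2, let $J=2$ and $\sigma_a\equiv\sigma$. Suppose that under $P_0$ the re-enrollment probability after each episode $t<T$ is a constant $\rho$. Fix $p\in(1/2,1)$, and define the effective number of episodes $Z$ by*
$$\min_\psi\sup_{\pi\in\Theta}r(\psi,\pi)=\frac{\sigma^2}{p(1-p)Z}.$$

*a) If $\Theta$ consists of all designs with $1-p\le\pi_j(h)\le p$, then $Z=\sum_{t=1}^T\{4\rho p(1-p)\}^{t-1}$. An optimal estimand is the per-episode added effect of a 1:1 trial, with episode $t$ discounted by $\{4p(1-p)\}^{t-1}$.*

*b) If $\Theta$ contains only the designs in a) with constant $\pi_j$, and $\rho=1$, then as $T\to\infty$,*
$$Z\to\frac1{2p-1}\Big(1+4\sum_{x\ge1}\frac1{1+\omega^x}\Big),\qquad\omega=\frac p{1-p}.$$

Table 1 evaluates part a). If ratios may range from 1:3 to 3:1, unlimited re-enrollment is worth exactly four episodes. The limits in part b) are $12.2$ for $p=2/3$ and $5.2$ for $p=3/4$.

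**Table 1.** Effective number of episodes when everyone re-enrolls.

| | $T=2$ | $T=5$ | $T=20$ | $T\to\infty$ |
|---|---|---|---|---|
| Estimand may change with the design | 2 | 5 | 20 | $\infty$ |
| Invariant, ratios from 1:2 to 2:1 | 1.89 | 4.01 | 8.15 | 9 |
| Invariant, ratios from 1:3 to 3:1 | 1.75 | 3.05 | 3.99 | 4 |

## 5 Design Application: SIMPLIFY Trial

We evaluate (2) for the two SIMPLIFY ratios, $p=1/2$ and $p=3/4$. We use the proportions in the simulation of Wan et al. (2026), a constant effect, and a constant residual variance. No patient data are used. The substudy label is represented as an auxiliary assignment step at which neither compared arm is offered.

For the HS comparison, in units of the residual variance, $v_\pi$ takes three finite values:

- $4$ for HS-only users, with $q$-mass $0.03$;
- $2+2/p$ for users of both therapies at episode 1, with mass $0.73$;
- $8/(1-p)$ after the DA substudy, with mass $2\times0.58\times0.73$.

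For the DA comparison, exchange $p$ with $1-p$ and replace $0.03$ by $0.24$.

**Table 2.** Asymptotic variances, in units of the residual variance.

| Estimand | Invariant | HS, 1:1 | HS, 3:1 | DA, 1:1 | DA, 3:1 |
|---|---|---|---|---|---|
| Episode-1 ECE effect | Yes | 7.79 | 6.11 | 5.68 | 8.78 |
| Per-episode added effect | No | 5.66 | 5.27 | 4.43 | 5.75 |
| Harmonic, $\lambda=(1/2,1/2)$ | Yes | 5.73 | 5.40 | 4.44 | 4.88 |
| Best for each design separately | No | 5.49 | 5.25 | 4.26 | 4.71 |

The harmonic estimand reduces variance by 12% to 44% relative to using episode 1 alone. In every column it is within 5% of the single-design bound.

## 6 Discussion

Design invariance and the efficient use of re-enrollment conflict, and (3) gives the exact trade-off. With few episodes and moderate ratios the cost is small. A protocol can list its plausible designs and prespecify the harmonic weights. With many episodes, investigators must accept a cap on information, accept an estimand tied to the design, or make further assumptions. A washout period alone does not remove the cap.

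The exact frontier is established near a constant effect, for bounded outcomes, mean differences and squared-error loss. The lower bounds carry over to the worst-case risk in any class containing such a neighborhood. At strongly heterogeneous laws we prove validity of the estimator but not optimality. We also assume independent assignment across participants, so covariate-adaptive and response-adaptive schemes require separate treatment.

## References

Bofill Roig, M., Glimm, E., Van Lancker, K. and Posch, M. (2026). Estimands and estimation in trials with time trends. arXiv:2609.39742.

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *J. Amer. Statist. Assoc.* 113.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2006). Moving the goalposts. NBER Technical Working Paper 330.

Gervasoni, E. E., De Bus, L., Vansteelandt, S. and Dukes, O. (2026). On estimands in sequential target trial emulation. arXiv:2601.03377.

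Guo, F. R., Richardson, T. S. and Robins, J. M. (2021). Discussion of "Estimating time-varying causal excursion effect in mobile health with binary outcomes". arXiv:2103.02323.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp.*

Kahan, B. C., Forbes, A. B., Doré, C. J. and Morris, T. P. (2015). A re-randomisation design for clinical trials. *BMC Med. Res. Methodol.* 15.

Kahan, B. C., White, I. R., Hooper, R. and Eldridge, S. (2022). Re-randomisation trials in multi-episode settings: estimands and independence estimators. *Stat. Methods Med. Res.* 31.

Kallus, N. (2021). More efficient policy learning via optimal retargeting. *J. Amer. Statist. Assoc.* 116.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *J. Mach. Learn. Res.* 21.

Karwa, V., Airoldi, E. M. and Rubin, D. B. (2026). Average versus expected causal effects under interference. arXiv:2611.12690.

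Li, F. and Li, F. (2019). Propensity score weighting for causal inference with multiple treatments. *Ann. Appl. Stat.* 13.

Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon. *NeurIPS* 31.

Mayer-Hamblett, N. et al. (2023). Discontinuation versus continuation of hypertonic saline or dornase alfa in modulator treated people with cystic fibrosis (SIMPLIFY). *Lancet Respir. Med.* 11.

Pearle, P. M. (1970). Hidden-variable example based upon data rejection. *Phys. Rev. D* 2.

Qian, Y. et al. (2025). From estimands to robust inference of treatment effects in master protocol trials. arXiv:2411.12944.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods* 23.

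Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* 19.

Wan, S., Qian, Y., Yi, Y., Mayer-Hamblett, N., Heagerty, P. J. and Ye, T. (2026). Evolving longitudinal patient histories and re-enrollment in master protocol trials. arXiv:2604.25064.

Woodcock, J. and LaVange, L. M. (2017). Master protocols to study multiple therapies, multiple diseases, or both. *N. Engl. J. Med.* 377.

Zhang, W. and van der Laan, M. (2026). Longitudinal adaptive experimental design for learning multiple target estimands with semiparametric efficient inference. arXiv:2607.29421.

---

# Supplementary Materials

## Web Appendix A. The frontier

### Two lemmas

For a direction $g$, let $\|g\|_\pi^2$ be the expectation under $(P_0,\pi)$ of the sum of $g^2$ over one participant's observed steps. Let $\langle\cdot,\cdot\rangle_\pi$ be the associated semi-inner product. Put $f_u(g)=\{\psi(P_{ug})-\tau_0\}/u$.

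The first lemma replaces a smoothness assumption on $\psi$. It uses the information inequality in the manner of Hodges and Lehmann (1951). For the related fact that regular estimability implies differentiability, see van der Vaart (1991).

**Lemma 1.** *If $r=r(\psi,\pi)<\infty$, then for all directions $g,g'$,*
$$\limsup_{u\downarrow0}|f_u(g)-f_u(g')|\le\sqrt r\,\|g-g'\|_\pi.$$

*Proof.* Fix $c,\gamma>0$. Let $n=\lceil c^2/u^2\rceil$ and $g_z=g+z(g'-g)$ for $z\in[0,1]$. The likelihood ratio of a trajectory is a product of at most $2T$ factors $1+ug_z$. Hence all the laws $P_{ug_z}$ lie in $\mathcal N(c'/\sqrt n)$, for a constant $c'$ independent of $z$ and of small $u$. For small $u$, some estimator $\hat\psi$ therefore has mean squared error at most $(r+\gamma)/n$ at all of them.

Let $b(z)$ be the mean of $\hat\psi$ under $P_{ug_z}$. The sample likelihood ratio is a polynomial in $z$ with bounded coefficients, and it is bounded away from zero. Thus $b'(z)=\operatorname{Cov}_z(\hat\psi,S_z)$, where the score $S_z$ is the sum of $u(g'-g)/(1+ug_z)$ over participants and steps. These terms are martingale differences under $P_{ug_z}$. So, uniformly in $z$,
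$$\operatorname{Var}_zS_z=nu^2\{\|g-g'\|_\pi^2+O(u)\}.$$
By Cauchy–Schwarz, $|b'(z)|\le u\sqrt{r+\gamma}\,\{\|g-g'\|_\pi+o(1)\}$. The bias at each endpoint is at most $\sqrt{(r+\gamma)/n}\le u\sqrt{r+\gamma}/c$. Hence
$$|f_u(g)-f_u(g')|\le\sqrt{r+\gamma}\,\{2/c+\|g-g'\|_\pi+o(1)\}.$$
Let $u\downarrow0$, and then let $c\to\infty$ and $\gamma\downarrow0$. ∎

**Lemma 2.** *If $w\ge0$ and $0<\int w\,dq<\infty$, then $r(\psi_w,\pi)\le V_\pi(w)$.*

*Proof.* We may assume $\int w\,dq=1$ and $V=V_\pi(w)<\infty$. Then $w=0$ almost everywhere on $\{v_\pi=\infty\}$. Use $\hat\psi_w$ with $m_a=\mu_a$. For $P\in\mathcal N(\epsilon)$, formula (1) gives
$$\mathbb E N_i=\int w\tau_P\,dq_P,\qquad \mathbb ED_i=\int w\,dq_P.\tag{4}$$

Under $P_0$, the variable $N_i-\tau_0D_i$ is a sum of martingale differences, and (1) shows that its variance is $V$. Also $\mathbb E D_i^2\le T\int w^2/\Pi\,dq\le TV/(4s^2)$ by (2).

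On $\mathcal N(\epsilon)$, one participant's data have density in $[1-\epsilon,1+\epsilon]$ relative to $P_0$. So $\mathbb ED_i\ge1-\epsilon$, and $\mathbb ED_i^2$ is bounded by a constant $C$. Moreover, $\psi_w(P)\to\tau_0$ and $\mathbb E\{N_i-\psi_w(P)D_i\}^2\to V$ uniformly as $\epsilon\to0$.

Fix $\gamma\in(0,1)$, and let $\bar D$ be the sample mean of the $D_i$. Since $N_i-\psi_w(P)D_i$ has mean zero,
$$n\mathbb E\{\hat\psi_w-\psi_w(P)\}^2\le\frac{\mathbb E\{N_i-\psi_w(P)D_i\}^2}{(1-\gamma)^2}+4n\,\mathbb P(\bar D\le1-\gamma).$$
For $\epsilon<\gamma$, the last probability is at most $\exp\{-n(\gamma-\epsilon)^2/(2C)\}$. This follows from Chernoff's bound and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Take $\epsilon=c/\sqrt n$, let $n\to\infty$, and then let $\gamma\downarrow0$. ∎

### Proof of Theorem 1 a)

Statement 3 implies statement 1 trivially.

*Statement 1 implies statement 2.* We split a constant change in the effect into pieces, and give each design the piece that it measures poorly.

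Index the designs in the support of $\lambda$ by $m=1,\dots,M$. Write $\mathcal I=\mathcal I(\lambda)$, and let $r_m<\infty$ be the local risks of $\psi$. For $a\in\{j,k\}$ and $w_\lambda(h)>0$, put
$$x_m(h,a)=\lambda_m\sigma_a^2(h)\,w_\lambda(h)/\Pi_m(h,a).$$
If $w_\lambda(h)=0$, then $\Pi_m(h,a)=0$ for some pair $(m,a)$. Put $x_m(h,a)=1$ for the first such pair and $0$ for the others. In both cases $x_m\ge0$ and $\sum_{m,a}x_m(h,a)=1$.

Define a direction $e_m$ that vanishes except at outcome steps with $a\in\{j,k\}$, where
$$e_m=\pm x_m(h,a)\{y-\mu_a(h)\}/\sigma_a^2(h).$$
The sign is $+$ for $j$ and $-$ for $k$. This function is bounded by $s^{-2}$. Perturbing by $ue_m$ raises $\tau(h)$ by exactly $u\{x_m(h,j)+x_m(h,k)\}$.

Let $e=\sum_me_m$. For any real $K$, the law $P_{uKe}$ has the constant effect $\tau_0+uK$. Definition 1 therefore gives, for small $u$,
$$f_u(Ke)=K.\tag{5}$$

Put $U_m=\int w_\lambda^2v_m\,dq$ and
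$$L(g)=\int w_\lambda(h)\{\mathbb E_0(Yg\mid h,j)-\mathbb E_0(Yg\mid h,k)\}\,dq(h),$$
where $g$ is evaluated at the outcome step. Since $\Pi_mx_m=\lambda_m\sigma_a^2w_\lambda$ at every history, (1) yields
$$\langle e_m,g\rangle_m=\lambda_mL(g),\qquad\|e_m\|_m^2=\lambda_m^2U_m,\qquad\sum_m\lambda_mU_m=\mathcal I.\tag{6}$$

Pass from $0$ to $e$ by adding $e_1,\dots,e_M$ in turn, and apply Lemma 1 with design $m$ to the $m$th step. By (5), (6) and Cauchy–Schwarz,
$$1\le\sum_m\sqrt{r_m}\,\|e_m\|_m=\sum_m\lambda_m\sqrt{r_mU_m}\le\Big(\mathcal I\sum_m\lambda_mr_m\Big)^{1/2}.\tag{7}$$
This proves (3).

*Statement 2 implies statement 3.* Let
$$\mathcal W_\pi(z)=\Big\{w\in L^2(q):w\ge0,\ \int w\,dq=1,\ \int w^2v_\pi\,dq\le z\Big\}.$$
This set is convex. It is closed by Fatou's lemma and finiteness of $q$, and it is bounded because $v_\pi\ge4s^2$. Hence it is weakly compact. By Lemma 2 and the finite intersection property, it suffices to prove $\bigcap_{\pi\in F}\mathcal W_\pi(r_\pi)\ne\emptyset$ for every finite $F\subset\Theta$.

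Let $\mathcal C=\{z\in[0,\infty)^F:\bigcap_{\pi\in F}\mathcal W_\pi(z_\pi)\neq\emptyset\}$. This set is convex and is preserved by increasing coordinates. It is closed by weak compactness. For any strictly positive $\lambda$ on $F$, statement 2 forces $\mathcal I(\lambda)>0$. By (6), $\mathcal C$ then contains the point $z^\lambda=(V_\pi(w_\lambda))_{\pi\in F}$, which satisfies
$$\lambda\cdot z^\lambda=1/\mathcal I(\lambda).\tag{8}$$

Suppose $r=(r_\pi)_{\pi\in F}\notin\mathcal C$. Strict separation gives a vector $\lambda\ge0$ with $\lambda\cdot r<\inf_{z\in\mathcal C}\lambda\cdot z$. Because $z\ge0$ on $\mathcal C$, the inequality survives adding a small positive constant to each coordinate of $\lambda$. After normalizing, (8) gives $\lambda\cdot r<1/\mathcal I(\lambda)$. This contradicts statement 2. ∎

### Proof of Theorem 1 b)

The first claim follows from Lemma 2, (7) and (8).

Now suppose $\psi$ attains equality. Both inequalities in (7) are then equalities. Hence $r_m=U_m/\mathcal I^2>0$, and the numbers $c_m=\sqrt{r_m}\|e_m\|_m$ sum to one.

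We adapt the classical Busemann-function argument for Lipschitz functions that have maximal slope along a line. Fix $g$ and $K>0$. Pass from $g$ to $Ke_1$ using design 1, and then add $Ke_m$ using design $m$ for each $m\ge2$. Lemma 1 and (5) give
$$K-\liminf_{u\downarrow0}f_u(g)\le\sqrt{r_1}\,\|Ke_1-g\|_1+K(1-c_1).$$
By (6), as $K\to\infty$,
$$\sqrt{r_1}\,\|Ke_1\mp g\|_1-Kc_1\ \to\ \mp\sqrt{r_1}\,\frac{\langle e_1,g\rangle_1}{\|e_1\|_1}=\mp\frac{L(g)}{\mathcal I}.$$
Thus $\liminf f_u(g)\ge L(g)/\mathcal I$. Passing instead from $g$ to $-Ke$ gives
$$K+\limsup_{u\downarrow0}f_u(g)\le\sqrt{r_1}\,\|Ke_1+g\|_1+K(1-c_1),$$
so $\limsup f_u(g)\le L(g)/\mathcal I$. Therefore $\psi(P_{ug})=\tau_0+uL(g)/\mathcal I+o(u)$. The same expansion applies to $\psi_{w_\lambda}$, since it also attains equality. ∎

### Proof of Corollary 1

The measure $q$ on $\mathcal H_{t+1}$ arises from $q$ on $\mathcal H_t$ by summing over arms and applying sub-probability kernels. Induction therefore gives
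$$\int_{\mathcal H_t}\sqrt{\Pi\Pi'}\,dq\le\beta^{t-1},\qquad\int_{\mathcal H_t}\Pi\,dq\le1.\tag{9}$$

a) By Theorem 1 and (2), some $w\ge0$ satisfies $\int w\,dq=1$, $\int w^2/\Pi\,dq\le r/(4s^2)$ and $\int w^2/\Pi'\,dq\le r'/(4s^2)$. Cauchy–Schwarz gives $\int w^2/\sqrt{\Pi\Pi'}\,dq\le\sqrt{rr'}/(4s^2)$.

Split $\int w\,dq$ into episodes $t\le\ell$ and $t>\ell$. Apply Cauchy–Schwarz with weight $\Pi$ to the first part and with weight $\sqrt{\Pi\Pi'}$ to the second. By (9),
$$2s\le\sqrt{\ell r}+(rr')^{1/4}\{\beta^\ell/(1-\beta)\}^{1/2}.$$
Taking $\ell=0$ proves the first claim. If $r\le s^2/\ell$, the display gives $rr'\ge s^4(1-\beta)^2\beta^{-2\ell}$, which proves the second.

b) We may assume both risks are finite. Take $\lambda=(1/2,1/2)$. Then $w_\lambda\le\sqrt{\Pi\Pi'}/(4s^2)$, so $\mathcal I\le1/\{4s^2(1-\beta)\}$ by (9). Write
$$u=\{\psi(P_{ue_1})-\psi(P_0)\}+\{\psi'(P_{ue_1})-\psi(P_{ue_1})\}+\{\psi'(P_{ue})-\psi'(P_{ue_1})\}.$$
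Under $P_{ue_1}$ all effects lie in $[\tau_0,\tau_0+u]$, so the middle term is at most $\kappa u$. Apply Lemma 1 to the other two terms, as in (7). This gives $(1-\kappa)^2\le\mathcal I\{r(\psi,\pi)+r(\psi',\pi')\}/2$. ∎

## Web Appendix B. Absence of carryover

### Proof of Theorem 2

The first step uses participants who return only when they receive a preferred arm. It adapts the data-rejection device behind the detection loophole in Bell experiments (Pearle, 1970).

*Step 1. If a family of kernels has all re-enrollment probabilities $\rho(h,a,y)\le1/J$, then it arises from a law without carryover.*

Draw preferences $B_1,\dots,B_T$ independently and uniformly from the arms, and draw $W_1$. Generate one trajectory along the preferences, as follows. At the current history $h$, draw $Y_t^{(a)}$ from the kernel at $(h,a)$ for every $a$. Continue with probability $J\rho(h,B_t,Y_t^{(B_t)})$. On continuing, draw $W_{t+1}$ from its kernel at $(h,B_t,Y_t^{(B_t)})$, conditioned on attendance. After stopping, fill in the remaining variables arbitrarily.

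Let the participant attend episode $t+1$ under $\bar a_t$ exactly when $\bar a_t=\bar B_t$ and the trajectory has not stopped. This law has no carryover.

Fix $\bar a$. Attendance at episode $t$ implies $\bar B_{t-1}=\bar a_{t-1}$, so the outcome has the required kernel. The preference $B_t$ is independent of everything observed through $Y_t$. Re-enrollment therefore has conditional probability $J^{-1}\cdot J\rho=\rho$, and the next covariate has the required law.

*Step 2. Decompose $P_0$.*

A retention coin with success probability $1-\alpha$ is a mixture of two coins. With probability $\eta$, use a coin with success probability $1/(2J)$. Otherwise, use one with success probability $\{1-\alpha-\eta/(2J)\}/(1-\eta)\in[0,1]$. Conditioning on whether the first coin is used all $T-1$ times gives
$$Q_{P_0}=\gamma Q'+(1-\gamma)Q'',\qquad\gamma=\eta^{T-1}.$$
Both $Q'$ and $Q''$ arise without carryover. Under $Q'$, all re-enrollment probabilities are at most $1/(2J)$.

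Both $Q_{P_0}$ and $Q'$ stop the same trajectories at an independent time in $\{1,\dots,T\}$. Under $Q'$, each value of this time has probability at least $(2J)^{-(T-1)}$. Hence $Q_{P_0}\le(2J)^{T-1}Q'$.

*Step 3. Absorb the perturbation.*

For $P\in\mathcal N(\epsilon)$, put $\tilde Q=Q'+(Q_P-Q_{P_0})/\gamma$. Step 2 and the choice of $\epsilon$ give
$$\tfrac23Q'\le\tilde Q\le\tfrac43Q'.$$
So each $\tilde Q^{\bar a}$ is a probability measure. By linearity, its marginal through any step does not depend on later assignments. Thus $\tilde Q$ is given by transition kernels.

The display bounds the re-enrollment probabilities of $\tilde Q$ by $\frac43\cdot\frac32\cdot\frac1{2J}=\frac1J$. By Step 1, $\tilde Q$ arises without carryover. So does the mixture $Q_P=\gamma\tilde Q+(1-\gamma)Q''$. ∎

### Proof of Theorem 3

Give each participant an unobserved type, $+$ or $-$, with equal probabilities. Let $Y_t^{(a)}=\zeta_t+b\,I(a=j)$, where the $\zeta_t$ are independent standard normal variables. Take $b=\pm\delta$ for everyone under $P_\pm$. Under $P_*$, take $b=\delta$ for type $+$ and $b=-\delta$ for type $-$.

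Let $\Lambda_t=\Pi'(H_t)/\Pi(H_t)$, defined arbitrarily at histories that are impossible under both designs. Under all three laws, type $+$ attends episode $t$ exactly when $\max_{l\le t}\Lambda_l<2$. Type $-$ attends exactly when $\min_{l\le t}\Lambda_l>1/2$. There is no carryover, and statement 2 holds.

Work under $\pi$, given the type, and continue the process without withdrawal. Then $\Lambda_t$ is a nonnegative supermartingale with $\Lambda_1=1$ and $\mathbb E\sqrt{\Lambda_t}\le\beta^{t-1}$. By the maximal inequality, type $+$ attends every episode with probability at least $1/2$. By Markov's inequality, type $-$ attends episode $t$ with probability at most $\sqrt2\beta^{t-1}$.

The laws $P_*$ and $P_+$ differ only in the outcomes of type $-$ participants. Each such outcome contributes at most $2\delta^2$ to the Kullback–Leibler divergence. Even with types revealed, the chain rule bounds the divergence for the whole sample by
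$$n\cdot\frac12\cdot\frac{\sqrt2}{1-\beta}\cdot2\delta^2.$$
Pinsker's inequality gives the stated total variation bound. Under $\pi'$, exchange the types and replace $\Lambda_t$ by $1/\Lambda_t$. This proves statements 1 and 3.

For the last claim, let $\gamma$ be the largest of the six error probabilities. Under $(P_+,\pi)$, we have $\mathbb P(\hat\xi\le\delta/2)\le\gamma$. Under $(P_*,\pi)$, this probability is therefore at most $\gamma+1/4$. If $\xi\le0$, then either $\hat\xi\le\delta/2$ or $|\hat\xi-\xi|\ge\delta/2$. Hence $P_*(\xi\le0)\le2\gamma+1/4$.

The same argument under $\pi'$ gives $P_*(\xi\ge0)\le2\gamma+1/4$. The law of $\xi$ does not depend on the design, so $1\le4\gamma+1/2$. ∎

## Web Appendix C. Inference and two-arm trials

### Proof of Proposition 1

With the limiting working models, the pairs $(N_i,D_i)$ are bounded, independent and identically distributed, and they satisfy (4). The central limit theorem and the delta method give the stated limit.

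Using $\hat m_a$ in place of $m_a$ changes $N_i$ by
$$\Delta_i=\sum_{t\le T_i}\sum_{a=j,k}\pm\frac w\Pi\Big\{1-\frac{I(A_{i,t}=a)}{\pi_a}\Big\}(\hat m_a-m_a),$$
with all functions evaluated at $H_{i,t}$. Given the training half, the $\Delta_i$ in the other half are independent with mean zero. Their conditional second moment is at most
$$2TC^2\sum_{a=j,k}\int(\hat m_a-m_a)^2\Pi\,dq_P=o_p(1).$$
The conditional Chebyshev and Markov inequalities give $n^{-1/2}\sum_i\Delta_i=o_p(1)$ and $n^{-1}\sum_i\Delta_i^2=o_p(1)$. The first relation preserves the limit law. The second, with the law of large numbers, gives consistency of the variance estimator. The variance at $P_0$ was computed in Lemma 2. ∎

### Proof of Proposition 2

Write $\nu=p(1-p)$. Each assignment sequence in $\mathcal H_t$ has $q$-mass $\rho^{t-1}$.

a) Put $Z_0=\sum_{t\le T}(4\rho\nu)^{t-1}$. Let $\lambda$ be uniform on the $2^T$ designs that use $\pi_j=p$ or $\pi_j=1-p$ throughout each episode. On $\mathcal H_t$, the average of $1/\Pi$ under $\lambda$ is $(2\nu)^{-(t-1)}$. Thus $w_\lambda=\nu(2\nu)^{t-1}/\sigma^2$ and $\mathcal I(\lambda)=\nu Z_0/\sigma^2$. Theorem 1 gives the lower bound $\sigma^2/(\nu Z_0)$.

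Every design in $\Theta$ has $1/\pi_j+1/\pi_k\le1/\nu$. Induction gives $\int_{\mathcal H_t}dq/\Pi\le(\rho/\nu)^{t-1}$. Hence
$$V_\pi(w_\lambda)\le\frac{\sigma^2}{\nu Z_0^2}\sum_{t\le T}(2\nu)^{2(t-1)}(\rho/\nu)^{t-1}=\frac{\sigma^2}{\nu Z_0}.$$
Lemma 2 now gives $Z=Z_0$. The description of the estimand follows from $(2\nu)^{t-1}=2^{-(t-1)}(4\nu)^{t-1}$.

b) Let $\lambda$ put mass $1/2$ on each of the constant probabilities $p$ and $1-p$. As a function of a constant assignment probability $z$, the variance $V_z(w_\lambda)$ is a positive combination of convex terms $z^{-a}(1-z)^{-b}$ with $a,b\ge0$. It is also symmetric about $1/2$. Its maximum on $[1-p,p]$ is therefore attained at both endpoints, and by (8) it equals $1/\mathcal I(\lambda)$. Theorem 1 gives
$$Z=\frac{\sigma^2\mathcal I(\lambda)}{\nu}=\sum_{t=0}^{T-1}\mathbb E\frac2{1+\omega^{X_t}},$$
where $X_t$ is a simple random walk from $0$ with upward probability $p$.

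The expected total number of visits to $x$ is $1/(2p-1)$ for $x\ge0$, and $\omega^x/(2p-1)$ for $x<0$. Summing over $x$ and using monotone convergence proves the formula. ∎
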